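# Optimal Exploration and Bootstrapping for Policy Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

An actor-critic method for continuous control must choose an exploration covariance. It must also choose how many rewards to observe before trusting its critic. We settle both choices by computing the minimax regret, including its leading constant. The MDP is nonparametric, with a $D$-dimensional state and transitions that are $\beta$-Hölder in that state, and the optimal policy of each stage belongs to a smooth parametric actor class. Under regularity conditions, the regret over $n$ episodes is $(C_k+o(1))\sqrt n$, where $k=\lceil D/(4\beta)\rceil$, whenever $D/(4\beta)$ is not an integer. The constant $C_k$ solves a convex program built from the action Hessian of the critic and the variance of the $k$-step return. The optimal regret is therefore a staircase in the state dimension, and each step adds one reward to the optimal bootstrapping target. The same program gives the optimal covariance, which in the basic case is proportional to the inverse Hessian. The upper bound uses a chain of residual critics whose biases multiply. The lower bound hides delayed effects of an action in the fine structure of the state.

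## 1. Introduction

Policy gradient methods improve an actor using a critic. Ciosek and Whiteson (2020) showed that, given the critic, the gradient can often be integrated over actions analytically. Their *expected policy gradients* leave two difficulties.

The first is exploration. They describe efficient exploration for deterministic actors as an open problem, and propose a covariance given by the exponential of the critic's Hessian. The rule works well in their experiments, but has no optimality guarantee.

The second is the error of the critic, which exact integration cannot remove. The usual remedy is a $k$-step return, which observes $k$ rewards and then bootstraps. The number $k$ is tuned by hand.

These difficulties are linked, since the right amount of exploration depends on the noise in the target. This paper resolves them jointly, against all learning algorithms, in the limit of many episodes.

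We make three contributions. First, we identify the optimal regret and the covariance that attains it (Section 3). The rate is $\sqrt n$ in every state dimension, however slowly the value function can be learned. Second, we give an actor-critic method that attains the constant (Section 4). Its critic gains a factor of about $n^{-\beta/D}$ in bias for each observed reward. The actor must be located to accuracy $n^{-1/4}$, so it suffices that $k\beta/D>1/4$. Third, we prove that no algorithm can avoid the variance of any of the $\lceil D/(4\beta)\rceil$ steps (Section 5). Section 6 discusses earlier work.

## 2. Background

An episode has $T$ stages, with states in $S=[0,1]^D$ and actions in $A=[0,1]^d$. The first state is uniform. At stage $t$, the outcome $y=(r,s')\in[0,1]\times S$ has density $p_t(y\mid s,a)$. We write $M=(p_1,\dots,p_T)$ for the MDP and $P_tF(s,a)=\int F(y)p_t(y\mid s,a)\,dy$. The optimal values are
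$$V_{T+1}=0,\qquad Q_t=P_t(r+V_{t+1}),\qquad V_t(s)=\max_aQ_t(s,a).$$
A *learner* is any randomized rule for choosing actions from past observations. It may depend on $n$ and on the class of MDPs. With $\Delta_t=V_t-Q_t$, its expected loss of reward over $n$ episodes is
$$\mathrm{Reg}_n(M)=\mathbb E\sum_{i\le n}\sum_{t\le T}\Delta_t(s_{it},a_{it}).$$

Fix $\beta\in(0,1]$. For a function $F(s,a,y)$, let $\|F\|$ be the supremum of the $C^\beta(S)$ norm in $s$, taken over $a$, $y$ and all $a$-derivatives of order at most three. This norm imposes no regularity in $y$.

The *actor* is a known family $\pi_\theta:S\to A$, with $\theta$ in a compact box $\Theta\subset\mathbb R^m$. Its values lie in a compact subset of the interior of $A$. Its $\theta$-derivatives of order at most three are bounded in $C^\beta(S)$, and $\int|\pi_\theta-\pi_{\theta'}|^2ds\ge c|\theta-\theta'|^2$ for some $c>0$. Each stage has its own parameter $\theta_t$.

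**Definition 1 (Regular MDPs).** *The class $\mathcal M_L$ consists of the MDPs such that, for each $t$, we have $\|p_t\|\le L$ and $p_t\ge1/L$, and some $\theta_t^\star\in\Theta$ at distance at least $1/L$ from the boundary satisfies*
$$\Delta_t(s,\pi_{\theta_t^\star}(s))=0,\qquad \Delta_t(s,a)\ge|a-\pi_{\theta_t^\star}(s)|^2/L\quad\text{for all }s,a.$$
*We give $\mathcal M=\bigcup_L\mathcal M_L$ the distance $\max_t\|p_t-p_t'\|$.*

Write $\pi_t^\star=\pi_{\theta^\star_t}$, and let $\rho_t$ be the law of $s_t$ under the optimal policy. Let $\Phi_t(s)$ be the $d\times m$ Jacobian of $\pi_\theta(s)$ at $\theta_t^\star$. Define
$$H_t(s)=-\nabla_a^2Q_t(s,\pi_t^\star(s)),\qquad B_t=\Phi_t^\top H_t\Phi_t,\qquad G_t=\int B_t\,d\rho_t .$$
The TD error is $\delta_t=r+V_{t+1}(s')-Q_t(s,a)$, with variance $v_t(s,a)=P_t\delta_t^2\ge1/(12L)$. Under the optimal policy, the variance of the $k$-step return $r_t+\dots+r_{t+k-1}+V_{t+k}(s_{t+k})$, truncated at the horizon, is
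$$w_t(s)=\sum_{e=t}^{\min(t+k-1,\,T)}\mathbb E^\star[v_e(s_e,a_e)\mid s_t=s].\tag{1}$$
The functions $V_t,H_t,w_t$ are uniformly Hölder over $\mathcal M_L$, and $H_t,G_t,w_t$ are uniformly positive. We write $|x|_H^2=x^\top Hx$.

## 3. The Optimal Regret

Suppose that the total exploration covariance spent at stage $t$ is $\sqrt n\,\Sigma(s)$. Dropping the stage index, define the resulting information and cost by
$$I(\Sigma)=\int\frac{\Phi^\top H\Sigma H\Phi}{w}\,d\rho,\qquad \mathrm{cost}(\Sigma)=\frac12\int\operatorname{tr}(H\Sigma)\,d\rho+\frac12\operatorname{tr}\big(G\,I(\Sigma)^{-1}\big).\tag{2}$$
The first term pays for the noise, and the second pays for the remaining error of the actor. Let $C_{k,t}$ be the infimum of the cost over continuous $\Sigma\succeq0$ with $I(\Sigma)\succ0$. Set $C_k(M)=\sum_tC_{k,t}$.

**Lemma 2 (Design Duality).** *We have*
$$C_{k,t}=\max\Big\{\operatorname{tr}(G^{1/2}ZG^{1/2})^{1/2}:\ Z\succeq0,\ \ \Phi(s)Z\Phi(s)^\top\preceq w(s)H(s)^{-1}\text{ for all }s\Big\}.\tag{3}$$

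**Proof.** For $\Omega\succ0$, write $Z^{1/2}G^{1/2}=(Z^{1/2}\Omega^{1/2})(\Omega^{-1/2}G^{1/2})$. Bounding its nuclear norm by the product of the Frobenius norms gives
$$\tfrac12\operatorname{tr}(Z\Omega)+\tfrac12\operatorname{tr}(G\Omega^{-1})\ge\operatorname{tr}(G^{1/2}ZG^{1/2})^{1/2}.\tag{4}$$
A feasible $Z$ satisfies $\operatorname{tr}(ZI(\Sigma))\le\int\operatorname{tr}(H\Sigma)d\rho$. Hence the maximum is at most $C_{k,t}$.

Conversely, let $\mathcal C$ be the closure of $\{I(\Sigma):\int\operatorname{tr}(H\Sigma)d\rho=1\}$. This compact convex set contains a positive definite matrix. Since $\rho$ has full support, it also contains $\Phi^\top H^{1/2}uu^\top H^{1/2}\Phi/w$ at every state and for every unit vector $u$.

Let $\Omega$ minimize $\operatorname{tr}(G\Omega^{-1})$ on $\mathcal C$, with value $\alpha$. First-order optimality gives $\operatorname{tr}(\Omega^{-1}G\Omega^{-1}\Omega')\le\alpha$ for all $\Omega'\in\mathcal C$. Thus $Z=\Omega^{-1}G\Omega^{-1}/\alpha$ is feasible, and its value is $\sqrt\alpha$. Designs whose information tends to $\Omega$, multiplied by $\sqrt\alpha$, have cost tending to $\sqrt\alpha$. ∎

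We can now state the main result.

**Theorem 3 (Optimal Regret).** *Let $k$ be a positive integer.*

*(a) Suppose $k>D/(4\beta)$. For all $L$ and $\varepsilon>0$, there are learners such that, for all large $n$,*
$$\mathrm{Reg}_n(M)\le(C_k(M)+\varepsilon)\sqrt n\qquad\text{for every }M\in\mathcal M_L.$$

*(b) Suppose $k-1<D/(4\beta)$. For every $M\in\mathcal M$, every neighborhood $\mathcal O$ of $M$ in $\mathcal M$ and every sequence of learners,*
$$\liminf_{n\to\infty}\ \sup_{M'\in\mathcal O}\mathrm{Reg}_n(M')/\sqrt n\ \ge\ C_k(M).$$

*Consequently, if $D/(4\beta)$ is not an integer, then every nonempty open $\mathcal O\subset\mathcal M$ contained in some $\mathcal M_L$ satisfies*
$$\lim_{n\to\infty}\ \inf_{\rm learners}\ \sup_{M\in\mathcal O}\frac{\mathrm{Reg}_n(M)}{\sqrt n}=\sup_{M\in\mathcal O}C_{\lceil D/(4\beta)\rceil}(M).$$

Every sufficiently small ball of $\mathcal M$ qualifies, because $Q_t$ and its action derivatives depend continuously on $M$. When $D/(4\beta)$ is an integer, the theorem places the regret between two consecutive constants.

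### 3.1 The Exploration Covariance

For an actor with a linear output layer and constant curvature, the program is easy to interpret.

**Corollary 4 (Inverse Hessian).** *Let $\pi_\theta(s)=a_0+\theta\psi(s)$, where $\theta$ is a matrix and $\psi$ a feature vector. Suppose $H_t=H$ does not depend on the state. Let $c_t$ be the value of (3) for $d=1$ and $H=1$, with the same $\psi,w_t,\rho_t$. Then $C_{k,t}=d\,c_t$. For a fixed shape $\Sigma_0\succ0$, the infimum of the cost over covariances $\mu(s)\Sigma_0$ is*
$$c_t\sqrt{\operatorname{tr}(H\Sigma_0)\operatorname{tr}((H\Sigma_0)^{-1})}.$$
*This equals $C_{k,t}$ if and only if $\Sigma_0\propto H^{-1}$.*

**Proof.** Here $G=(\int\psi\psi^\top d\rho)\otimes H$ and $I=(\int\mu\,\psi\psi^\top w^{-1}d\rho)\otimes H\Sigma_0H$. Substituting in (2) and rescaling $\mu$ gives the displayed value. By Cauchy–Schwarz it is at least $dc_t$, with equality exactly when $H\Sigma_0$ is a multiple of the identity. If $Z_0$ solves the scalar program, then $Z_0\otimes H^{-1}$ is feasible in (3) and has value $dc_t$. ∎

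In our sign convention, the exponential rule has $\Sigma_0=e^{-cH}$. For fixed $c$ and $d\ge2$, its cost exceeds the optimum by a factor that is unbounded over $H$. The same holds for isotropic noise. This comparison concerns exploration near a maximum, whereas the exponential rule was also designed to leave minima and saddle points.

### 3.2 The Price of a Rough Critic

**Corollary 5 (Staircase).** *Every $M\in\mathcal M$ satisfies $C_1<C_2<\dots<C_T$. If $\mathsf{Var}$ is the variance of the optimal policy's return, then $C_k\le\sqrt{mdTk\,\mathsf{Var}}$.*

**Proof.** Increasing $k<T$ decreases no $w_t$ and increases $w_1$ by at least $1/(12L)$. The optimal $Z$ for stage 1 can then be scaled up. For the bound, (3) gives $C_{k,t}^2\le m\operatorname{tr}(GZ)\le md\int w_td\rho_t$, and (1) gives $\sum_t\int w_td\rho_t\le k\,\mathsf{Var}$. Apply Cauchy–Schwarz over $t$. ∎

Thus, for $T\ge2$, the constant of one-step bootstrapping is attainable when $D<4\beta$ and unattainable by any learner when $D>4\beta$.

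For example, let $\pi_\theta(s)=\theta$, let the states be independent and uniform, and let the reward depend only on the action, with variance $v$ at the optimum. Then
$$C_k=d\sqrt v\,\sum_{j=1}^T\sqrt{\min(k,j)}.\tag{5}$$
Even a state that is in fact irrelevant raises the local minimax regret by a factor of about $\sqrt k$ when $T$ is large.

## 4. Policy Gradients with Residual Critics

This section proves Theorem 3(a). All estimates are uniform over $\mathcal M_L$, and we ignore the rounding of sample sizes. Choose $\eta\in(0,1/8)$ with $(1-4\eta)k\beta/D>1/4$.

### 4.1 A Critic Whose Biases Multiply

Fix actor parameters $\tilde\theta$, with value functions $\tilde V_u$, and fix a stage $t$. If $t+k>T$, use the target $\hat R_t=r_t+\dots+r_T$.

Otherwise, partition $S$ into $K\asymp n^{1-4\eta}$ congruent cubes and set $X_{t+k+1}=r_{t+k}+\dots+r_T$. For $u=t+k,\dots,t+1$, collect a fresh batch of $n^{1-2\eta}$ episodes under $\tilde\theta$. On each cube, let $U_u$ be the average of $X_{u+1}$ over the first $n^\eta$ episodes whose state $s_u$ lies in that cube, or zero if there are too few. Then put $X_u=X_{u+1}-U_u(s_u)$. The target is
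$$\hat R_t=r_t+\dots+r_{t+k-1}+\sum_{u=t+1}^{t+k}U_u(s_u).\tag{6}$$
The function $U_{t+k}$ is an ordinary critic. Each earlier $U_u$ predicts the error left by the later ones.

**Lemma 6 (Residual Critics).** *Let $\hat Q(s,a)=\mathbb E[\hat R_t\mid s_t=s,a_t=a]$, where later actions follow $\tilde\theta$. With probability $1-O(n^{-2})$, the function $U_{t+k}-\tilde V_{t+k}$ and all the other $U_u$ are uniformly $o(1)$, and*
$$\sup_{s,a}|\nabla_a\hat Q-\nabla_aQ_t|=o(n^{-1/4})+O(|\tilde\theta-\theta^\star|^2).$$

**Proof.** Each cube expects at least a constant times $n^{2\eta}$ visits per batch. Outside an event of probability $O(n^{-2})$, we may therefore treat the batches as infinite.

Condition on the batches already used and let $f_u(s)=\mathbb E[X_{u+1}\mid s_u=s]$. Write $f_u-U_u=b_u+\zeta_u$, where $b_u$ is $f_u$ minus its conditional mean on each cube. The function $\zeta_u$ is constant on cubes, with independent, centered, bounded values. Hoeffding's inequality gives $\sup|\zeta_u|=o(1)$. By Lemma 9 in the Appendix, $P_{u-1}\zeta_u$ and its action gradient are uniformly $O(\sqrt{\log n/K})$.

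The function $f_{t+k}=\tilde V_{t+k}$ is Hölder, so $\sup|b_{t+k}|=O(K^{-\beta/D})$. For smaller $u$, the Markov property gives
$$f_u(s)=P_u(b_{u+1}+\zeta_{u+1})(s,\pi_{\tilde\theta_u}(s)).$$
The contribution of $b_{u+1}$ has Hölder constant $O(\sup|b_{u+1}|)$. Hence
$$\sup|b_u|\le CK^{-\beta/D}\sup|b_{u+1}|+C\sqrt{\log n/K}.$$
These bounds prove the assertion about the $U_u$, and iterating gives $\sup|b_{t+1}|=o(n^{-1/4})$. Finally,
$$\hat Q-Q_t=P_t(\tilde V_{t+1}-V_{t+1}-b_{t+1}-\zeta_{t+1}),$$
where the last two terms are absent if $t+k>T$. The difference $V_{t+1}-\tilde V_{t+1}$ is an expected sum of gaps, each $O(|\tilde\theta-\theta^\star|^2)$. ∎

### 4.2 The Algorithm

Call $(\theta_t^\star,V_t,H_t,w_t,\rho_t)_{t\le T}$ the *profile* of $M$. We metrize profiles using supremum norms and, for $\rho_t$, weak convergence. By Arzelà–Ascoli, the profiles of $\mathcal M_L$ have compact closure. Lemma 2 holds throughout this closure.

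Fix a small $\varepsilon>0$. To each profile in the closure, marked by $\circ$, attach covariances $\Sigma_t$ of cost at most $C^\circ_{k,t}+\varepsilon$. Attach also the gains $\Gamma_t=I(\Sigma_t)^{-1}\Phi_t^\top H_t/w_t$, computed at that profile. There they satisfy
$$\int\Gamma_t\Sigma_tH_t\Phi_t\,d\rho_t=\mathrm{Id},\qquad\int w_t\Gamma_t\Sigma_t\Gamma_t^\top d\rho_t=I(\Sigma_t)^{-1}.\tag{7}$$
After these choices, attach a radius $\varrho>0$ small enough for the estimates below.

Finitely many of the half-radius balls cover the closure. Lemma 11 therefore lets us select, from a finite list, a reference profile within its radius $\varrho$ of the true one. Let $\mathrm{Proj}$ denote projection onto the box of half-width $\varrho$ around $\theta^\circ$. This box contains $\theta^\star$.

Let $J(\theta)$ be the expected return. It has bounded third derivatives. Writing $J(\theta^\star)-J(\theta)$ as an expected sum of gaps shows that, for some $c_0>0$,
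$$c_0|\theta-\theta^\star|^2\le J(\theta^\star)-J(\theta)=\tfrac12\sum_t|\theta_t-\theta_t^\star|_{G_t}^2+O(|\theta-\theta^\star|^3).\tag{8}$$
Set $\tau=n^{-1/6}$. In each episode, $\omega$ is a fresh bounded symmetric vector with identity covariance, such as a rescaled truncated Gaussian. Each loop starts at $\theta^\circ$ with counter $i=2$.

> **Algorithm 1: Policy gradients with residual critics**
>
> 1. **Plan.** Select a reference profile using $n^{1/4}$ episodes.
> 2. **Warm start.** For $n^{5/6-\eta}$ episodes, play the parameters $\theta+\tau\omega$ and set $\theta\leftarrow\mathrm{Proj}(\theta+g/i)$, where $g=\omega\cdot\text{return}/(c_0\tau)$. Do this three times independently. Let $\tilde\theta$ be the coordinatewise median of the results.
> 3. **Critics.** Build the targets (6) under $\tilde\theta$.
> 4. **Explore.** For each stage $t$, run $n^{5/6}$ episodes in which the other stages use $\tilde\theta$. At stage $t$, play $a=\pi_{\theta_t}(s)+\tau\Sigma_t(s)^{1/2}\omega$. Set $\theta_t\leftarrow\mathrm{Proj}(\theta_t+g/i)$, projecting in the $G_t^\circ$ norm, where
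> $$g=\tau^{-1}\Gamma_t(s)\Sigma_t(s)^{1/2}\omega\,\big(\hat R_t-V_t^\circ(s)\big).$$
> 5. **Commit.** Play the final parameters $\hat\theta$ without noise.

**Proof of Theorem 3(a).** Step 1 and the failure events of Lemmas 6 and 11 contribute $o(\sqrt n)$ regret.

In Step 2, the symmetry of $\omega$ gives $\mathbb Eg=\nabla J/c_0+O(\tau^2)$. For small $\varrho$, (8) gives $\langle\theta-\theta^\star,\nabla J\rangle\le-c_0|\theta-\theta^\star|^2$ on the box. By Lemma 10, the mean squared error at iteration $i$ is $O(1/(i\tau^2)+\tau^4)$. The step therefore costs $O(n^{1/2-\eta}+n^{1/3}\log n)$.

In each coordinate, the error of the median is at most the second largest of three independent errors. Its fourth power is at most the sum of the pairwise products of their squares. Thus
$$\mathbb E|\tilde\theta-\theta^\star|^4=O(n^{-1+2\eta}).$$
It follows that all uses of $\tilde\theta$ in Steps 3 and 4 cost $o(\sqrt n)$. It also follows that $b=\sup|\nabla_a\hat Q-\nabla_aQ_t|+\tau^2$ has mean square $o(n^{-1/2})$ on the event of Lemma 6.

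For Step 4, condition on Steps 1–3. Let $\tilde\rho_t$ be the law of $s_t$, which is within $O(\varrho)$ of $\rho_t$ in total variation. Taylor expansion gives
$$\mathbb Eg=\int\Gamma_t\Sigma_t\nabla_a\hat Q(s,\pi_{\theta_t}(s))\,d\tilde\rho_t+O(\tau^2),$$
and $\nabla_aQ_t(s,\pi_{\theta_t}(s))=-H_t\Phi_t(\theta_t-\theta^\star_t)+O(|\theta_t-\theta^\star_t|^2)$. By Lemma 6, the conditional second moment of $\hat R_t-V_t^\circ(s)$ is $w_t^\circ(s)+O(\varrho)+o(1)$ at every action played. For small $\varrho$ and large $n$, (7) therefore yields, in the $G_t^\circ$ norm,
$$|\mathbb Eg+\theta_t-\theta_t^\star|\le\varepsilon|\theta_t-\theta_t^\star|+O(b),\qquad\mathbb E|g|^2\le\tau^{-2}(\alpha_t+\varepsilon).$$
Here $\alpha_t=\operatorname{tr}(G_tI(\Sigma_t)^{-1})$ at the reference profile. Since $n^{5/6}\tau^2=\sqrt n$, Lemma 10 gives
$$\mathbb E|\hat\theta_t-\theta^\star_t|^2_{G_t^\circ}\le\frac{\alpha_t+\varepsilon}{(1-3\varepsilon)\sqrt n}+o(n^{-1/2}).$$
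By (8), Step 5 costs at most $\sqrt n\,(\frac12\sum_t\alpha_t+C\varepsilon)$, where $C$ does not depend on $\varepsilon$.

During Step 4, the expected gap at stage $t$ is at most
$$\tfrac12\tau^2\Big(\int\operatorname{tr}(H^\circ_t\Sigma_t)\,d\rho_t^\circ+\varepsilon\Big)+O(|\theta_t-\theta_t^\star|^2).$$
By Lemma 10, the last term sums to $O(n^{1/3}\log n)$ in expectation. The total regret is thus at most $(C_k^\circ+C\varepsilon)\sqrt n$.

Finally, a slightly shrunken maximizer of (3) remains feasible at nearby profiles. Hence $C_k^\circ\le C_k(M)+\varepsilon$ for small $\varrho$. Rescaling $\varepsilon$ completes the proof. ∎

## 5. Hidden Memory and the Lower Bound

This section proves Theorem 3(b). We attach unknown random signs to tiny regions of the state space. An action biases the sign of the next state, that sign biases the following one, and the last sign biases a TD error. Few regions are visited twice, so the learner experiences only a delayed effect of its action. Hölder continuity attenuates the signal by about $n^{-\beta/D}$ at each step. An effect of size $n^{-1/4}$ can thus be delayed by $j$ steps when $j\beta/D<1/4$.

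Fix $M\in\mathcal M_L$, and suppose that $\sup_{\mathcal O}\mathrm{Reg}_n\le R\sqrt n$ along a subsequence. We show that $R\ge C_k(M)$. Fix a small $\iota>0$. Constants $C$ do not depend on $\iota$, while $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $\iota$ fixed.

### 5.1 The Alternative MDPs

**Moving the optimum.** Let $h_t=(x_t,Y_t)\in\mathbb R^m\times\mathbb R^{m\times m}$ and $h=(h_1,\dots,h_T)$. If $|h|>\log n$, we use the construction for $h=0$. Put $\theta_t=\theta_t^\star+n^{-1/4}x_t$ and $z=a-\pi_t^\star(s)$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 for $|z|\le\iota/2$ and to 0 for $|z|\ge\iota$. Define
$$f_t(s,a)=\chi(z)\Big(-z^\top\nabla_aQ_t(s,\pi_{\theta_t}(s))+n^{-1/2}\operatorname{tr}(Y_tB_t(s))\Big),\qquad g_t=f_t/w_t.$$
Then $\|g_t\|=O(n^{-1/4}\log n)$, and $Q_t+f_t$ has a critical point at $\pi_{\theta_t}(s)$. For large $n$, its Hessian on $|z|\le\iota$ is at most $-(1-C\iota)H_t$. Outside that ball, Definition 1 applies. The critical point is therefore the maximum, with value $V_t+O(n^{-1/2}\log^2n)$. The new gap $\Delta'_t$ satisfies
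$$\Delta_t'\ge\frac{|a-\pi_{\theta_t}(s)|^2}{2L},\qquad\Delta'_t\ge\frac{1-C\iota}2\,\chi(z)^2\,|a-\pi_{\theta_t}(s)|_{H_t}^2.\tag{9}$$

**Relays.** The hypothesis on $k$ lets us choose $\eta\in(0,1)$ and $\kappa=n^{-\alpha}$ with
$$\alpha>(1+\eta)\beta/D,\qquad(k-1)\alpha<1/4.\tag{10}$$
Partition $S$ into $K\asymp n^{1+\eta}$ congruent cubes, called *blocks*, and cut each block in half. A *sign pattern* $\sigma:S\to\{\pm1\}$ takes opposite constant values on the two halves of each block, with an independent fair choice for each block.

Let $\varphi(s)$ be the minimum of 1 and $K^{1/D}\log n$ times the distance from $s$ to the boundary of its half-block. Then $\varphi\to1$ in $L^1$, and (10) gives $\|\kappa\varphi\sigma\|\to0$.

Let $\bar p_u$ be $p_u$ averaged in $s'$ over each block. Block averages are contractions that converge strongly on $L^1$, and the set $\{p_u(\cdot\mid s,a)\}$ is compact in $L^1$. Hence $\bar p_u\to p_u$ in $L^1(dy)$, uniformly in $(s,a)$.

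For each pair $t\le e\le\min(t+k-1,T)$, we build a *relay* from stage $t$ to stage $e$. It has its own independent sign patterns $\sigma_{t+1},\dots,\sigma_e$. Suppressing the index $(t,e)$, set
$$\lambda_u(s)=\mathbb E^\star[v_e(s_e,a_e)\mid s_u=s],\qquad X_t=g_t(s,a),\qquad X_u=\kappa^{e-u+1}\varphi(s)\sigma_u(s)\quad(t<u\le e).$$
The relay adds the following terms to the densities at stages $t,\dots,e$:
$$q_u=X_u\lambda_u(s)\,\frac{\kappa^{u-e}\,\sigma_{u+1}(s')\,\bar p_u(y\mid s,a)}{\int\varphi\lambda_{u+1}\bar p_u\,dy}\quad(u<e),\qquad q_e=X_e\lambda_e(s)\,\frac{\delta_e\,p_e(y\mid s,a)}{v_e(s,a)}.$$
Each term integrates to zero in $y$ and has norm $o(1)$. Pointwise,
$$|q_t|\le C|g_t|\kappa^{t-e},\qquad|q_u|\le C\kappa\quad(u>t).\tag{11}$$
The normalizations ensure that
$$\int X_{u+1}\lambda_{u+1}\,q_u\,dy=X_u\lambda_u\quad(u<e),\qquad\int(r+V_{e+1})\,q_e\,dy=X_e\lambda_e.\tag{12}$$
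Adding all relays to $p$ gives an MDP $\tilde M$ with densities $\tilde p_u$. A small correction will put its optimal policy exactly in the actor class.

For episode $i$, write $\zeta_i=\sum_u|a_{iu}-\pi^\star_u(s_{iu})|$, and let $\mathcal D_n=n^{-1/2}\sum_i\zeta_i^2$.

**Lemma 7 (Exact Alternatives).** *For large $n$, every $h$ and every choice of signs give an MDP $M'\in\mathcal O$ with gaps $\Delta'_t$. Under $M'$,*
$$\mathbb E\mathcal D_n\le C\Big(R+\sum_t|x_t|^2\Big).\tag{13}$$
*For fixed $h$, the joint laws of the signs and the data under $M'$ and $\tilde M$ differ by $o(1)$ in total variation.*

**Proof.** Starting from $W_{T+1}=V'_{T+1}=0$, define $Q'_u$, $V'_u$ and $W_u$ by
$$Q_u'=Q_u+f_u+P_uW_{u+1}(s,\pi_u^\star(s))+\sum_{t<u\le e}X_u\lambda_u,$$
$$V_u'=\max_aQ'_u=V_u+W_u+\sum_{t<u\le e}X_u\lambda_u.$$
The sums run over relays and do not depend on the action. Thus $Q'_u$ has gap $\Delta_u'$, and $W_u$ is nonrandom and uniformly $O(n^{-1/2}\log^2n)$.

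Consider the defect $E_u=\int(r+V'_{u+1})\tilde p_u\,dy-Q_u'$. By (1) and (12), the relays starting at $u$ contribute $g_uw_u=f_u$ to the integral. Those starting earlier contribute $\sum X_u\lambda_u$. The remaining terms of $E_u$ are of three kinds:

1. The difference $P_uW_{u+1}(s,a)-P_uW_{u+1}(s,\pi^\star_u(s))$, which is $O(n^{-1/2}|z|\log^2n)$.
2. The integrals $\int W_{u+1}q_u\,dy$, which are $o(n^{-1/2})$ by (10) and (11).
3. Integrals containing one sign pattern evaluated at $s'$, or a product of two independent patterns. By Lemma 9, these are uniformly $O(\sqrt{\log n/K})=o(n^{-1/2})$ with probability tending to one.

Each term also has norm $o(1)$ for every choice of signs, since it contains a factor $W_{u+1}$, $X_{u+1}$ or $q_u$. Set
$$p_u'=\tilde p_u-\frac{E_u\,\delta_up_u}{\int(r+V'_{u+1})\delta_up_u\,dy}.$$
The denominator is $v_u+o(1)$ in norm. Hence $p'_u$ is a density with $\|p_u'-p_u\|=o(1)$, and $Q',V'$ satisfy its Bellman equations exactly. With (9), this gives $M'\in\mathcal O$. The regret bound on $\mathcal O$ and (9) give (13).

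For signs satisfying the bound in item 3, the Kullback–Leibler divergence from the data law under $M'$ to that under $\tilde M$ is at most
$$C\,\mathbb E\sum_{i,u}E_u(s_{iu},a_{iu})^2\le o(1)+O(n^{-1/2}\log^4n)\,\mathbb E\mathcal D_n=o(1).$$
Pinsker's inequality completes the proof. ∎

### 5.2 The Likelihood Ratio

Fix a stage $t$ and the parameters $h_u$ for $u\ne t$. We now write $h=(x,Y)$ for $h_t$. Let $\mathbb P_h$ be the law under $\tilde M$ of the data together with the signs of all relays that do not start at $t$. The signs of the relays starting at $t$ are averaged out.

A subscript $i$ denotes evaluation at stage $t$ of episode $i$. The linear part of $g_i$ is
$$\bar g_i(h)=\frac{\chi_i}{w_i}\Big(n^{-1/4}x^\top\Phi_i^\top H_iz_i+n^{-1/2}\operatorname{tr}(YB_i)\Big),\qquad g_i-\bar g_i=O(n^{-1/2}|z_i|).$$

**Lemma 8 (Likelihood with Hidden Signs).** *For fixed $h$, $\mathbb P_h$ is contiguous to $\mathbb P_0$. Under $\mathbb P_0$, there are a tight linear form $\mathcal S_n$ and a tight nonnegative quadratic form $\mathcal I_n$ such that*
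$$\log\frac{d\mathbb P_h}{d\mathbb P_0}=\mathcal S_n(h)-\tfrac12\mathcal I_n(h)+o_P(1),$$
$$\mathcal I_n(h)\le\sum_i\bar g_i(h)^2w_i+C\iota\,\mathcal D_n|x|^2+o_P(1).\tag{14}$$

**Proof.** By Lemma 7, both $\mathcal D_n$ and $\sum g_i^2$ are $O_P(1)$ under $\mathbb P_0$ and under $\mathbb P_h$.

*Factorization.* Let $p^\circ$ be $p$ plus the relays that do not start at $t$. Given all signs, the likelihood of episode $i$ relative to $p^\circ$ is
$$F_i=\prod_{u\ge t}\Big(1+\sum_eq_u^{(t,e)}/p_u^\circ\Big)=1+o(1).$$
For a set $c$ of episodes, let $\Lambda_h(c)$ be the average of $\prod_{j\in c}F_j$ over the hidden signs. Then $d\mathbb P_h/d\mathbb P_0=\prod_i(1+\xi_i)$, where
$$1+\xi_i=\frac{\Lambda_h(c)\,/\,\Lambda_h(c\setminus\{i\})}{\Lambda_0(c)\,/\,\Lambda_0(c\setminus\{i\})},\qquad c=\{1,\dots,i\}.\tag{15}$$
The numerator and denominator are posterior averages of $F_i$. The $\xi_i$ are therefore uniformly $o(1)$, and they are martingale differences under $\mathbb P_0$.

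Link two episodes if they visit the same block at some stage $u>t$, and call the connected components *clusters*. Different clusters involve disjoint hidden signs. In (15), we may thus replace $c$ by the cluster of $i$ among the first $i$ episodes. Call episode $i$ *fresh* if this cluster is $\{i\}$.

*Fresh episodes.* Expand $F_i$. The pattern $\sigma_u$ of a relay occurs only in its factors $q_{u-1}$ and $q_u$. A term with nonzero average must therefore use all or none of the factors of each relay. It can use at most one relay, because they all start at stage $t$. Hence $\xi_i=g_i\Psi_i$ on fresh episodes, where
$$\Psi_i=\sum_e\delta_e\,\frac{\lambda_e\,p_e}{v_e\,p_e^\circ}\prod_{u=t}^{e-1}\frac{\varphi(s_{u+1})\,\lambda_u(s_u)\,\bar p_u}{p_u^\circ\int\varphi\lambda_{u+1}\bar p_u\,dy}.\tag{16}$$
All powers of $\kappa$ have canceled. We use (16) to define $\Psi_i$ for every episode. It is bounded and does not depend on $h$.

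*Cluster sizes.* Fix an integer $\ell>1/\eta$. For $\ell+1$ specified episodes to be connected, at least $\ell$ of their states must land in a block that one of them has already visited at that stage. Each such event has conditional probability at most $C/K$, whatever the learner does. The probability of a cluster larger than $\ell$ is therefore $O(n^{\ell+1}/K^\ell)=o(1)$.

*Other episodes.* Expand $\Lambda_h(c)-\Lambda_0(c)$ for a set of at most $\ell$ episodes. Every term contains a factor from stage $t$.

Suppose a term contains exactly one such factor, from episode $j$ and relay $(t,e)$. Let $n_u$ count the factors of this relay at stage $u$, so that $n_t=1$. Replacing $\sigma_u$ by $-\sigma_u$ shows that the average vanishes unless $n_{u-1}+n_u$ is even for all $t<u\le e$. In a surviving term, every $n_u$ is therefore odd, and so is at least one. By (11), the term is at most $C|g_j|$.

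Terms with several stage-$t$ factors take them from different episodes. Since $|g_j|\kappa^{-(k-1)}=o(1)$, we obtain
$$|\xi_i|\le C\sum_{j\in c}|g_j|+C\kappa^{-2(k-1)}\sum_{j\ne j'\in c}|g_jg_{j'}|.$$
Let $N_1$ be the sum of $g_j^2$ over episodes in clusters of size at least two. Let $N_2$ be the sum of $g_j^2g_{j'}^2$ over distinct pairs in a common cluster. By (10), $\kappa^{-4(k-1)}\le n$. With probability tending to one, it follows that
$$\sum_{i\text{ not fresh}}(\xi_i^2+g_i^2)\le C(N_1+nN_2).\tag{17}$$

To bound the right side, stop as soon as $\sum g_i^2$ exceeds a constant $b$ or a cluster exceeds size $\ell$. The value $g_i$ is determined before the states that can link episode $i$ are drawn. Given that information, the episode hits a specified cluster with probability at most $C/K$. It hits two specified clusters with probability at most $C/K^2$, because the hits must occur at different stages. The expected increments of $N_1$ and $N_2$ are thus at most
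$$C(ng_i^2+b)/K\qquad\text{and}\qquad C(bg_i^2/K+b^2/K^2),$$
respectively. Summing and then letting $b$ grow gives $N_1=O_P(n/K)$ and $N_2=O_P(1/K)$. Hence (17) is $o_P(1)$. Under both laws,
$$\sum_i(\xi_i-\bar g_i\Psi_i)^2=o_P(1).\tag{18}$$

*Expansion and contiguity.* Let $\mathcal S_n$ be $\sum\bar g_i\Psi_i$, with each term centered at its $\mathbb P_0$ mean given the past. Let $\mathcal I_n=\sum\bar g_i^2\Psi_i^2$. Observation 12, (18) and the expansion of $\log(1+\xi_i)$ give tightness and the stated likelihood formula.

Under $\mathbb P_h$, the variables $(1+\xi_i)^{-1}-1$ are martingale differences whose squares have a tight sum. The log likelihood ratio is therefore tight under $\mathbb P_h$ as well, which proves contiguity.

*Information.* Condition on everything up to the stage-$t$ action of episode $i$. We have $\lambda_u(s)=P_u\lambda_{u+1}(s,\pi_u^\star(s))$ and $\lambda_e(s)=v_e(s,\pi^\star_e(s))$. The coefficient of $\delta_e$ in (16) thus differs from 1 by at most $C\zeta_i$, plus a term that is $o(1)$ in conditional $L^1$.

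The transition densities are $(1+o(1))p_u$, and under $p$ the TD errors are martingale differences with variances $v_e$. Equation (1) therefore gives
$$\mathbb E[\Psi_i^2-w_i-C\zeta_i\mid\cdot\,]\le o(1).$$
Apply Observation 12 to $\bar g_i^2(\Psi_i^2-w_i-C\zeta_i)$, whose squares sum to $o_P(1)$. This gives $\mathcal I_n\le\sum\bar g_i^2(w_i+C\zeta_i)+o_P(1)$. Finally, $\chi_i|z_i|\le\iota$ and $|z_i|\le\zeta_i$, so $\sum\bar g_i^2\zeta_i\le C\iota\mathcal D_n|x|^2+o_P(1)$. This proves (14). ∎

### 5.3 From Information to Regret

**Proof of Theorem 3(b).** Keep $t$ and the other parameters fixed. By (9),
$$n^{-1/2}\sum_i\Delta_t'(s_{it},a_{it})\ge(1-C\iota)\mathcal L_n(x)-o_P(1),\qquad\mathcal L_n(x)=\frac1{2n}\sum_i\chi_i^2\,|n^{1/4}z_i-\Phi_ix|_{H_i}^2.$$

Given the earlier episodes, the law of $s_{it}$ is within $o(1)+C\,\mathbb E[\zeta_i\mid\text{past}]$ of $\rho_t$ in total variation. Also $n^{-1}\sum\zeta_i\to0$ in probability. The martingale law of large numbers shows that the Hessian $n^{-1}\sum\chi_i^2B_i$ of $\mathcal L_n$ tends to $G=G_t$.

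Let $\bar x$ minimize $\mathcal L_n$. With probability tending to one, $|\bar x|^2\le C\mathcal D_n$. Define the residuals and their information by
$$e_i=n^{1/4}z_i-\Phi_i\bar x,\qquad\Omega_n=\frac1n\sum_i\frac{\chi_i^2}{w_i}\,\Phi_i^\top H_ie_ie_i^\top H_i\Phi_i.$$
Let $Z$ attain the maximum in (3). Substitution and the constraint on $Z$ give
$$\sum_i\bar g_i(x,-\bar xx^\top)^2w_i=x^\top\Omega_nx,\qquad\operatorname{tr}(Z\Omega_n)\le2\mathcal L_n(\bar x).\tag{19}$$
The first identity says that only departures from the learner's own average policy carry information about $x$.

From any subsequence, extract one along which $\mathcal D_n$, $\bar x$, $\Omega_n$ and the coefficients of all these forms converge jointly in law under $\mathbb P_0$. Drop the index $n$ for the limits. By continuity, the limit of (14) holds for all $h$ simultaneously. By Lemma 8 and Le Cam's third lemma, the limit law under $\mathbb P_h$ has density $\exp(\mathcal S(h)-\mathcal I(h)/2)$ relative to the null limit.

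By Lemma 7, the same limit holds under $M'$ with random signs. Fatou's lemma shows that the scaled stage-$t$ regret has lower limit at least $(1-C\iota)\mathbb E_h\mathcal L(x)$. It also shows that $\mathcal D$ obeys (13).

Give the entries of $x$ independent centered Gaussian priors of variance $\iota^{-1/2}$, and those of $Y$ variance $\iota^{-1}$. In the limit experiment, the posterior is Gaussian. By (14) and (19), its marginal precision for $x$ is the quadratic form
$$\min_Y\big\{\mathcal I(x,Y)+\sqrt\iota\,|x|^2+\iota|Y|^2\big\}\le x^\top(\Omega+\mu\,\mathrm{Id})x,\qquad\mu=\sqrt\iota+C\iota\mathcal D.$$
We have $\mathcal L(x)=\mathcal L(\bar x)+\frac12|x-\bar x|_G^2$. By (19) and (4), its posterior mean is at least
$$\tfrac12\operatorname{tr}(Z\Omega)+\tfrac12\operatorname{tr}\big(G(\Omega+\mu\,\mathrm{Id})^{-1}\big)\ \ge\ C_{k,t}-\tfrac12\mu\operatorname{tr}Z.$$
Apply Fatou's lemma over the prior of $h_t$. As the initial subsequence was arbitrary, the prior mean of the scaled stage-$t$ regret has lower limit at least
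$$C_{k,t}-C\sqrt\iota-C\iota\sum_{u\ne t}|x_u|^2.$$

Now give every stage this prior, independently. Apply Fatou's lemma over the other stages and sum over $t$. Every alternative lies in $\mathcal O$, so $R\ge C_k(M)-C\sqrt\iota$. Letting $\iota\to0$ completes the proof. ∎

## 6. Related Work

### 6.1 Exploration and Experimental Design

Regret of order $\sqrt n$ is known to be necessary for smooth strongly convex bandits (Shamir, 2013) and for linear-quadratic control (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022). The control bounds use perturbations that the optimal policy cannot detect, as ours does. Yu et al. (2023) obtain a sharp Hessian-dependent constant for the simple regret of quadratic bandits.

Colin et al. (2022) minimize an approximate regret model that balances excitation against inverse information, and find that exploration should come first. A recent preprint (arXiv:2612.11287) obtains sharp local regret constants in a model where exploitation carries no identifying information. The trade-off in (2) is therefore not new, and Lemma 2 follows the classical duality of optimal design (Pukelsheim, 2006). Our contribution is to prove exactness for nonparametric MDPs and to determine which variance enters the formula.

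### 6.2 Multi-Step Returns

Kearns and Singh (2000) give bias and variance upper bounds for $k$-step updates, and Schulman et al. (2016) exploit this trade-off in policy gradients. Cheikhi and Russo (2023) compare TD and Monte Carlo estimation in finite chains. Kallus and Uehara (2020) derive efficiency bounds for Markov and non-Markov off-policy evaluation, which are analogous to the two ends of our staircase. To our knowledge, the intermediate steps have not previously been shown to be minimax limits.

### 6.3 Nonparametric Methods

Ortner and Ryabko (2012) study Hölder MDPs without a parametric actor, with regret exponents that depend on smoothness. The failure of classical efficiency bounds under low smoothness is known in statistics (Robins and Ritov, 1997).

Random signs on small cells come from Birgé and Massart (1995), and sharing signs between two nuisance functions comes from Robins et al. (2009). Our relays chain this device through time under adaptive sampling. The undersmoothing and sample splitting in Lemma 6 are related to Newey and Robins (2018). The warm start is the method of Kiefer and Wolfowitz (1952) with random perturbations (Spall, 1992).

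## 7. Conclusions

We computed the leading term of the minimax regret for regular continuous-action MDPs with a realizable actor. The Hessian of the critic determines the exploration covariance through (2). The ratio of state dimension to smoothness determines how long the learner must wait before bootstrapping. Table 1 summarizes the result.

| Range of $D/(4\beta)$ | Optimal target | Constant in example (5) |
|---|---|---|
| $(0,1)$ | one-step return | $dT\sqrt v$ |
| $(k-1,k)$ | $k$-step return with residual critics | $d\sqrt v\sum_{j\le T}\sqrt{\min(k,j)}$ |
| $(T-1,\infty)$ | Monte Carlo return | $d\sqrt v\sum_{j\le T}\sqrt j$ |

*Table 1: Optimal bootstrapping and regret.*

The result is asymptotic, assumes that $n$ is known, and uses a planning step that is not computationally efficient. The thresholds concern densities with no assumed regularity in the next state, and further smoothness could move them. We have not determined the constant at the thresholds themselves, or when stages share actor parameters.

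## Appendix A. Supporting Results

**Lemma 9 (Random Sums).** *Partition $S$ into $K\le n^2$ congruent cubes. Let $\zeta$ be constant on each cube, with independent, centered, bounded values. Let $F(s,a,y)$ be nonrandom, bounded and $\beta$-Hölder in $(s,a)$, uniformly in $y$ and $n$. With probability at least $1-n^{-2}$,*
$$\sup_{s,a}\Big|\int F(s,a,y)\zeta(s')\,dy\Big|\le C\sqrt{\log n/K}.$$

**Proof.** At a fixed $(s,a)$, the integral is a sum of $K$ independent centered terms of size $O(1/K)$. Apply Hoeffding's inequality on a net of mesh $n^{-1/\beta}$, which has polynomially many points. Moving off the net changes the integral by $O(1/n)$. ∎

**Lemma 10 (Stochastic Approximation).** *Let $\theta_{i+1}=\mathrm{Proj}(\theta_i+g_i/i)$ for $i\ge2$, in an inner product norm. The projection is onto a closed convex set that contains $\theta_2$ and $\theta^\star$ and has squared diameter at most $a$. Suppose $0<\varepsilon<1/3$ and that, given the past,*
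$$\langle\theta_i-\theta^\star,\mathbb Eg_i\rangle\le-(1-\varepsilon)|\theta_i-\theta^\star|^2+b|\theta_i-\theta^\star|,\qquad\mathbb E|g_i|^2\le a.$$
*Then $u_i=\mathbb E|\theta_i-\theta^\star|^2\le\dfrac a{(1-3\varepsilon)(i-1)}+\dfrac{b^2}\varepsilon$.*

**Proof.** Projection does not increase the distance to $\theta^\star$. Using $2bx\le\varepsilon x^2+b^2/\varepsilon$, we obtain
$$u_{i+1}\le\Big(1-\frac{2-3\varepsilon}i\Big)u_i+\frac{b^2}{\varepsilon i}+\frac a{i(i-1)}.$$
The claim follows by induction. ∎

**Lemma 11 (Coarse Identification).** *Using $n^{1/4}$ episodes, the profile can be estimated to any fixed accuracy, uniformly over $\mathcal M_L$, with failure probability $O(n^{-2})$.*

**Proof.** Play uniformly random actions. Take a fine fixed grid on $S\times A$, and a fine finite net, in the supremum norm, of the unit ball of $C^\beta([0,1]\times S)$. For each stage, grid cell and function $F$ in the net, average $F(y_t)$ over the visits to the cell. Every cell has probability bounded below. By Hoeffding's inequality and Hölder continuity, the averages approximate $P_tF$ uniformly to any prescribed accuracy, except with exponentially small probability.

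Round the averages and select any $\hat M\in\mathcal M_L$ that agrees with them to this accuracy. Then $(\hat P_t-P_t)F$ is uniformly small on bounded subsets of $C^\beta$. Interpolation against the bound on third derivatives shows that its first two action derivatives are also small.

Backward induction makes $V_t$, $Q_t$ and $\nabla_a^2Q_t$ close in the two MDPs. The gap condition and the identifiability of the actor make $\theta_t^\star$ close, and hence $H_t$. Finally, $w_t$ and the integrals of Hölder functions against $\rho_t$ are obtained by finitely many applications of the transition operators to functions of bounded Hölder norm. They are therefore close too. ∎

We also use two standard facts.

**Observation 12 (Martingale Sums).** *For a uniformly bounded adapted array $(\xi_i)$, if $\sum_i\xi_i^2$ is $O_P(1)$, or $o_P(1)$, then so is $\sum_i(\xi_i-\mathbb E[\xi_i\mid\text{past}])$.*

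This follows from Lenglart's inequality (Jacod and Shiryaev, 2003, Lemma I.3.30), applied first to the conditional second moments and then to the martingale.

*Le Cam's third lemma* (van der Vaart, 1998, Theorem 6.6) states the following. Suppose $\mathbb Q_n$ is contiguous to $\mathbb P_n$, and $(X_n,d\mathbb Q_n/d\mathbb P_n)$ converges in law to $(X,\Lambda)$ under $\mathbb P_n$. Then under $\mathbb Q_n$, the law of $X_n$ converges to the probability measure $B\mapsto\mathbb E[\Lambda\mathbf 1_B(X)]$.
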